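# Sparse Leakage: How Many Effective Concepts Does a Random Concept Bottleneck Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A Concept Bottleneck Model (CBM) can predict well even when its concepts are meaningless. Srivastava, Yan and Weng proved that a dense linear layer on $k$ random concepts reproduces any linear classifier $w$ with expected squared error at most $\lambda_{\max}(1-k/d)_+\|w\|_2^2$. As a remedy, they proposed limiting the Number of Effective Concepts (NEC). However, their theorem does not account for selecting a few concepts from a large pool, and it gives no lower bound. In this work, we analyze a final layer that selects $s$ of the $k$ concepts. We first strengthen their bound to $\lambda_{\max}(1-s/d)^{\kappa}\|w\|_2^2$, where $\kappa=1$ at $s=k$ and $\kappa\ge(2-o(1))\log(k/s)$. We then determine the pool size needed for a given error, for every covariance, classifier and sparsity, up to a factor polylogarithmic in $k/s$. The answer is a determinant with its leading eigenvalues removed. It yields a sharp NEC threshold for leakage as $k/s\to\infty$, with no assumption on the dimension or the spectrum.

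## 1 Introduction

A CBM [1] predicts through a Concept Bottleneck Layer (CBL) whose neurons are meant to represent human concepts. Good accuracy does not show that they do. Let the backbone representation have dimension $d$ and covariance $\Sigma$. The main theorem of Srivastava, Yan and Weng [2] states that $k$ Gaussian concepts approximate any linear classifier $w$ with expected squared error

$$E(k)\le\lambda_{\max}(\Sigma)\,(1-k/d)_+\,\|w\|_2^2. \tag{1}$$

Those authors therefore compare CBMs at a small NEC, the average number of nonzero final-layer weights per class. Two challenges separate (1) from this practice:

1. **Challenge #1: Selection.** A sparse layer chooses its $s$ concepts from a much larger pool. Applying (1) to $s$ fixed concepts ignores this choice.
2. **Challenge #2: A converse for general spectra.** To certify that a small NEC limits leakage, one needs a lower bound on the error. A sharp bound must use more of $\Sigma$ than its largest eigenvalue.

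We address both:

1. For **Challenge #1**, we analyze greedy selection (Section 3). Theorem 1 contains (1), quantifies the gain from selection, and gives a dimension-free bound.
2. For **Challenge #2**, our main result, Theorem 2, gives nearly matching upper and lower bounds on the required pool size, at all finite sizes.
3. Theorem 3 identifies the critical NEC, including its leading constant.

| Result | Approximant | Covariance | Type |
|---|---|---|---|
| Random CBL [2] | dense Gaussian | largest eigenvalue only | upper bound |
| Random projections [8] | dense Gaussian | large stable rank | two-sided |
| Sparse regression codes [9] | sparse Gaussian, prescribed coefficients | identity | asymptotic |
| Designed dictionaries [12] | sparse, block diagonal | identity | two-sided |
| **This work** | sparse Gaussian, free coefficients | arbitrary | two-sided, finite sizes |

*Table 1: Settings of the closest results.*

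## 2 Related work

**Leakage in CBMs.** Mahinpei et al. [3] documented leakage, and Yan et al. [4] observed that large random concept sets are competitive with curated ones. Since [2], De Santis et al. [5] have proposed a decision-level variant of NEC. Wang and Paschke [6] have studied random concepts in hierarchical bottlenecks. We know of no earlier two-sided analysis of a sparse layer on a random CBL with general covariance.

**Dense random projections.** Halko, Martinsson and Tropp [7] bound the error of a Gaussian projection by the tail of the spectrum. We borrow their pseudoinverse argument in Appendix C. Dereziński et al. [8] give a ridge-type expression for the expected residual projection under a stable rank condition. Both concern the case $s=k$.

**Sparse approximation and compression.** Sparse regression codes attain the isotropic Gaussian rate-distortion function, with optimal encoding [9] and with greedy encoding [10]. Finite-length bounds appear in [11]. From this literature we take the division of the pool into blocks, successive selection, and the second moment method organized by overlap. The obstruction that columns unusually aligned with the target pose to that method was identified in [9].

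For isotropic error with free coefficients, Mulayoff and Michaeli [12] prove a converse by a union bound and nearly match it with designed dictionaries. Nakanishi-Ohno et al. [13] study Gaussian dictionaries by the non-rigorous replica method.

For weighted error, the closest work is by Harbuzova, Ordentlich and Polyanskiy [14]. Their asymptotic random-coding curve pairs a log-determinant rate with a ridge-type distortion, using exponentially many independent codewords. Theorem 1(b) attains the corresponding curve by greedy sparse combination. Theorem 2 shows that optimizing the real coefficients changes the curve, by removing the leading eigenvalues from the determinant.

## 3 Method

### 3.1 Sparse layers on a random CBL

Let $z\in\mathbb R^d$, $d\ge2$, have covariance $\Sigma$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$. The random CBL is $z\mapsto Wz$, where $W\in\mathbb R^{k\times d}$ has independent standard Gaussian rows $W_1,\dots,W_k$. Fix a classifier $w^\top z+b$ with $w\ne0$, and write $\|x\|_A^2=x^\top Ax$. The least error with $s$ effective concepts is

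$$L(k,s)=\min_{\|v\|_0\le s,\ \tilde b}\mathbb E_z\big|w^\top z+b-v^\top Wz-\tilde b\big|^2=\min_{\|v\|_0\le s}\|w-W^\top v\|_\Sigma^2 .$$

Put $E(k,s)=\mathbb E L(k,s)$, so that $E(k)=E(k,k)$. We parametrize error levels by

$$B(t)=w^\top\Sigma(I+t\Sigma)^{-1}w .$$

This function decreases strictly from $w^\top\Sigma w$ to $0$. Every nontrivial error level therefore equals $B(t)$ for exactly one $t>0$.

Throughout, $\xi,\xi_1,\xi_2,\dots$ are independent standard normal variables. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 3.2 Selecting concepts greedily

Form $s$ disjoint blocks of $n=\lfloor k/s\rfloor$ concepts, and define

$$\kappa_n=-\log\mathbb E\exp\Big(-\max_{l\le n}\xi_l^2\Big).$$

Choose $t_0>t_1>\dots>t_s=0$ with $\log\det(I+t_j\Sigma)=(s-j)\kappa_n$, and set $A_j=\Sigma(I+t_j\Sigma)^{-1}$.

Start from $r_0=w$. At step $j$, choose a concept $l$ in block $j$ and a coefficient $\gamma\in\mathbb R$ minimizing $\|r_{j-1}-\gamma W_l\|_{A_j}$. Then put $r_j=r_{j-1}-\gamma W_l$. The metric changes at every step and reaches $\Sigma$ only at the end. Given the $t_j$, the procedure takes $O(kd)$ operations in an eigenbasis of $\Sigma$.

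## 4 Theoretical analysis of the sparse random CBL

### 4.1 The gain from selection

**Theorem 1.** *Let $1\le s\le k$ and $n=\lfloor k/s\rfloor$.*

*(a) If $s\le d$, then*
$$E(k,s)\le\lambda_1\Big(1-\frac sd\Big)^{\max(1,\kappa_n)}\|w\|_2^2 .$$

*(b) If $\log\det(I+t\Sigma)\le s\kappa_n$, then the procedure of Section 3.2 has expected error at most $B(t)$.*

*Moreover, $(2+\kappa_n)e^{\kappa_n}\ge(n+1)(n+2)/\pi$. Hence $\kappa_n\ge2\log n-\log\log n-O(1)$.*

**Remark.** Since $\kappa_1=\frac12\log3<1$, part (a) at $s=k\le d$ is exactly (1). For $k>d$, take $s=d$. The random ImageNet baseline of [2] has $k=4096$, and at $s=5$ the exponent exceeds $9.8$. For large $d$, five selected concepts thus have the guarantee that (1) gives to about 49 fixed ones. The proof is in Appendix A.

### 4.2 The number of random concepts required

Fix $t>0$, and let $\mu_1\ge\dots\ge\mu_{d-1}$ be the $d-1$ largest eigenvalues of

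$$Q=\Sigma-\frac{\Sigma ww^\top\Sigma}{B(0)-B(t)} .$$

By interlacing, $\lambda_{i+1}\le\mu_i\le\lambda_i$ for every $w$. For $1\le s<d$, define

$$K=s\prod_{i=s}^{d-1}(1+t\mu_i)^{1/(2s)},\qquad \Delta=1+\frac1s\sum_{i=s}^{d-1}\frac{t\mu_i}{1+t\mu_i}.$$

Since $a/(1+a)\le\min\{1,\log(1+a)\}$ for $a\ge0$, we have

$$\Delta\le\min\{d/s,\ 1+2\log(K/s)\}. \tag{2}$$

**Theorem 2.** *There is an absolute constant $C$ such that, for every $\Sigma$, $w$, $t>0$, $1\le s<d$ and $k\ge s$,*

$$\text{(a)}\quad \mathbb P\big(L(k,s)\le B(t)\big)\le\Big(\frac{5\sqrt\Delta\,k}{K}\Big)^{s},$$

$$\text{(b)}\quad \mathbb P\big(L(k,s)> B(t)\big)\le\exp\Big(1-\frac{k}{C\Delta^{7/2}K}\Big).$$

**Remark.** The pool size needed for error $B(t)$ is therefore $K$, up to a fixed power of $1+\log(K/s)$. When $d/s$ is bounded, it is $K$ up to a constant. No factor involving $\log d$, $\log s$ or a condition number appears. The proof is in Appendix B.

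For example, let $\Sigma=I$ and $\delta\le s/d\le1-\delta$. Corollary B.3 gives

$$E(k,s)\asymp_\delta (s/k)^{2s/(d-s)}\|w\|_2^2\qquad\text{for all }k\ge s.$$

The full determinant would predict the smaller exponent $2s/d$, so the truncation matters at leading order.

### 4.3 A sharp NEC threshold

Given $k$ and $t$, let $s_*$ be the least positive integer $s$, if one exists, such that

$$\sum_{i>s}\log(1+t\lambda_i)\le2s\log\frac ks. \tag{3}$$

**Theorem 3.** *For each $\epsilon\in(0,1)$ there is a constant $C_\epsilon$, depending only on $\epsilon$, such that the following holds whenever $k\ge C_\epsilon s_*$.*

*(a) If $1\le s\le(1-\epsilon)(s_*-1)$, then $\mathbb P(L(k,s)\le B(t))\le\epsilon$ and $E(k,s)\ge(1-\epsilon)B(t)$.*

*(b) If $s\ge(1+\epsilon)s_*+3$, then $\mathbb P(L(k,s)>B(t))\le\epsilon$ and $E(k,s)\le(1+\epsilon)B(t)$.*

**Remark.** In (3), each effective concept contributes in two ways. Its coefficient removes one leading eigenvalue from the sum, and its selection pays for $2\log(k/s)$ of the remainder. Models with equal NEC but different pool sizes can therefore leak different amounts. With several classes, the results apply to each logit and the number of weights it uses. The upper bounds add over classes for a common $W$. The proof is in Appendix C.

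## 5 Conclusion, limitations and future work

We have extended the random-CBL theorem of [2] to sparse final layers and proved a converse for every covariance. The critical NEC is given by (3).

The two bounds on the pool size differ by a factor $O(\Delta^4)$, which we have not optimized. For bounded $k/s$ they do not give leading constants. The greedy procedure reaches expected error $B(t)$ with $(1+o(1))s_*$ concepts when $s_*\to\infty$, $k/s_*\to\infty$ and $\sum_{i\le s_*}\log(1+t\lambda_i)=o(s_*\log(k/s_*))$. We do not know an efficient method attaining the threshold for all spectra. Finally, as in (1), our loss is the squared error of a logit. Lower bounds on classification error would need further assumptions on the data.

# Appendix

## A Proof of Theorem 1

We first turn approximation into the problem of hitting a cone.

**Lemma A.1.** *Fix $t>0$ and $s\le d$, and put $a_i=t\mu_i$. There are independent standard Gaussian vectors $g,h_1,\dots,h_{d-1}\in\mathbb R^k$ such that, almost surely, $L(k,s)\le B(t)$ if and only if some $v\ne0$ with $\|v\|_0\le s$ satisfies*

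$$\langle g,v\rangle^2\ge\sum_{i=1}^{d-1}a_i\langle h_i,v\rangle^2. \tag{A.1}$$

*Proof.* For $x\ne0$,
$$\min_\gamma\|w-\gamma x\|_\Sigma^2=B(0)-\frac{(w^\top\Sigma x)^2}{x^\top\Sigma x}.$$
This is at most $B(t)$ exactly when $x^\top Qx\le0$.

The vector $x_0=t\Sigma(I+t\Sigma)^{-1}w$ satisfies $w^\top\Sigma x_0=B(0)-B(t)$. Hence $Qx_0=\Sigma(x_0-w)=-x_0/t$, and $tQ$ has eigenvalues $a_1,\dots,a_{d-1},-1$. Let $h_1,\dots,h_{d-1},g$ be the images under $W$ of corresponding orthonormal eigenvectors, and take $x=W^\top v$. Almost surely any $s$ rows of $W$ are linearly independent, so $x\ne0$ exactly when $v\ne0$. ∎

For a single concept, define $T\in(0,\infty)$ by $L(1,1)=B(T)$. Craig's formula for the Gaussian tail is
$$\mathbb P(\xi^2\ge y)=\frac2\pi\int_0^{\pi/2}e^{-y/(2\sin^2\vartheta)}\,d\vartheta .$$
Combine it with Lemma A.1 and the inequality $1+\gamma a\le(1+a)^\gamma$ for $\gamma\ge1$. This gives

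$$\mathbb P(T\ge t)=\frac2\pi\int_0^{\pi/2}\prod_{i<d}\Big(1+\frac{t\mu_i}{\sin^2\vartheta}\Big)^{-1/2}d\vartheta\ \ge\ \mathbb P\Big(\xi^2\ge\sum_{i<d}\log(1+t\mu_i)\Big). \tag{A.2}$$

**Lemma A.2.** *If $\log\det(I+u\Sigma)=\kappa_n$, then $E(n,1)\le B(u)$.*

*Proof.* We have $L(n,1)=B(T_n)$, where $T_n$ is the maximum of $n$ independent copies of $T$. Put $y(t)=1/\det(I+t\Sigma)$. By (A.2) and $\mu_i\le\lambda_i$, the variable $-\log y(T_n)$ stochastically dominates $\max_{l\le n}\xi_l^2$. Thus $\mathbb Ey(T_n)\le e^{-\kappa_n}=y(u)$.

By Jensen's inequality, it suffices to show that $B$ is an increasing concave function of $y$. Work in an eigenbasis of $\Sigma$, and put $\ell_i=\lambda_i/(1+t\lambda_i)$ and $\ell=\sum_i\ell_i$. Then $\ell_i'=-\ell_i^2$ and $y'=-y\ell$, so

$$\frac{dB}{dy}=\sum_iw_i^2\frac{\ell_i^2}{y\ell}>0,\qquad \frac d{dt}\log\frac{\ell_i^2}{y\ell}=-2\ell_i+\ell+\frac{\sum_j\ell_j^2}{\ell}\ge\frac{(\ell-\ell_i)^2}{\ell}\ge0 .$$

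Since $y$ decreases in $t$, the derivative $dB/dy$ is nonincreasing in $y$. ∎

**Part (b).** Put $u=t_{j-1}-t_j$. Then $I+uA_j=(I+t_{j-1}\Sigma)(I+t_j\Sigma)^{-1}$, so
$$\log\det(I+uA_j)=\kappa_n,\qquad A_j(I+uA_j)^{-1}=A_{j-1}.$$
Block $j$ is independent of $r_{j-1}$. Applying Lemma A.2 conditionally, with $(A_j,r_{j-1})$ in place of $(\Sigma,w)$, gives $\mathbb E\|r_j\|_{A_j}^2\le\mathbb E\|r_{j-1}\|_{A_{j-1}}^2$. Hence $\mathbb E\|r_s\|_\Sigma^2\le B(t_0)\le B(t)$.

**Part (a).** Since $\Sigma\preceq\lambda_1I$, we may assume $\Sigma=I$. After $j$ selections, project $w$ and the next block onto the orthogonal complement of the selected concepts. This space has dimension $p=d-j$, and the projected block is conditionally standard Gaussian in it. Select the concept that most reduces the projected residual.

If $p=1$, the residual vanishes. If $p\ge2$, its squared norm is multiplied by $1/(1+T_n)$, with $T_n$ defined in dimension $p$. The mean of this factor is at most $1-1/p$, the value for one candidate. By (A.2), $(p-1)\log(1+T_n)$ stochastically dominates $\max_{l\le n}\xi_l^2$. Jensen's inequality then gives
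$$\mathbb E\frac1{1+T_n}\le e^{-\kappa_n/(p-1)}\le(1-1/p)^{\kappa_n}.$$
Multiplying over $p=d,\dots,d-s+1$ proves (a).

**The bound on $\kappa_n$.** The Mills ratio bound $\int_x^\infty e^{-u^2/2}du\ge 2e^{-x^2/2}/(x+\sqrt{x^2+4})$ implies
$$\mathbb P(|\xi|\ge x)^2\ge\frac2\pi\,\frac{e^{-x^2}}{2+x^2}\qquad(x\ge0).$$
Evaluate both sides at $x=\max_{l\le n}|\xi_l|$. The left side becomes the squared minimum of $n$ uniform variables, whose mean is $2/((n+1)(n+2))$. The function $y/(2-\log y)$ is convex on $(0,1]$, so the right side has mean at least $\frac2\pi e^{-\kappa_n}/(2+\kappa_n)$. ∎

## B Proof of Theorem 2

Sums and products over $i$ run from $s$ to $d-1$ unless indicated. Put

$$b_i=\frac{a_i}{1+a_i},\qquad m=\sum b_i=s(\Delta-1),\qquad M=\frac Ks,\qquad \phi(b)=-\log(1-b)-b=\sum_{l\ge2}\frac{b^l}l,$$

$$J=\frac1{2s}\sum\phi(b_i)=\log M-\frac m{2s}\ge0 .$$

We will use $1-\eta b\ge(1-\eta)^b$ for $\eta,b\in[0,1)$.

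### B.1 Part (a)

Fix a support $S$ of size $s$. Condition on $g_S$ and rotate $\mathbb R^S$ so that $g_S$ lies on the first axis. The matrix with rows $(h_i)_S$, $1\le i<d$, still has independent standard Gaussian columns $y_1,\dots,y_s\in\mathbb R^{d-1}$. They are linearly independent, so a nonzero solution of (A.1) has $v_1\ne0$.

Let $A=\operatorname{diag}(a_1,\dots,a_{d-1})$, and let $P$ project onto the orthogonal complement of $A^{1/2}y_2,\dots,A^{1/2}y_s$. A solution supported on $S$ exists exactly when
$$\|g_S\|_2^2\ge y_1^\top A^{1/2}PA^{1/2}y_1 .$$
The matrix $A^{1/2}PA^{1/2}$ equals $A$ minus a positive semidefinite matrix of rank $s-1$. Its $j$-th eigenvalue is therefore at least $a_{j+s-1}$ for $j\le d-s$. For $\eta\in(0,1)$, Chernoff's bound shows that a solution on $S$ has probability at most

$$\mathbb P\Big(\chi_s^2\ge\sum a_i\xi_i^2\Big)\le\eta^{-s/2}\prod\big(1+(1-\eta)a_i\big)^{-1/2}=\frac{\eta^{-s/2}}{M^s}\prod(1-\eta b_i)^{-1/2}\le\frac{\eta^{-s/2}(1-\eta)^{-m/2}}{M^s}.$$

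Take $\eta=1/\Delta$, so that $(1-\eta)^{-m/2}=(1+s/m)^{m/2}\le e^{s/2}$. There are at most $(ek/s)^s$ supports, and $e^{3/2}<5$. This proves (a). ∎

### B.2 Two overlapping kernel vectors

For part (b), we choose the coefficients to cancel the $s-1$ largest weights in (A.1) exactly. We choose the support to control the remaining terms. The next lemma measures the dependence between two such coefficient vectors.

Let $H$ have rows $h_1,\dots,h_{s-1}$. For each $S$ of size $s$, almost surely $\ker H$ contains exactly two unit vectors supported on $S$. Choose $v_S$ between them by an independent fair coin. By rotation invariance, $v_S$ is uniform on the unit sphere of $\mathbb R^S$.

**Lemma B.1.** *Suppose $|S\cap S'|=j<s$, and write $\rho=\langle v_S,v_{S'}\rangle$. The density of $(v_S,v_{S'})$ with respect to the product of its marginals is at most*
$$\frac s{s-j}\,(1-\rho^2)^{-(s+1)/2}.$$

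*Proof.* For $j=0$ the vectors are independent. Otherwise let $G$ consist of the columns of $H$ in $S\cap S'$, and put $\Gamma=G^\top G$ and $U=S\setminus S'$. Write
$$v_S=\frac{(y,u)}{\sqrt{1+\|y\|_2^2}},\qquad y\in\mathbb R^{S\cap S'},\quad u\in\mathbb R^U,\quad\|u\|_2=1 .$$

Condition on $G$. The equation $Gy+H_Uu=0$ determines $u$, up to its random sign, from the component of $H_U$ orthogonal to the range of $G$. Thus $u$ is uniform and independent of $G^\top H_U$. Given $(G,u)$, the vector $y=-\Gamma^{-1}G^\top H_Uu$ has law $N(0,\Gamma^{-1})$. The pair $(y',u')$ for $S'$ is conditionally independent of $(y,u)$ and has the same law. Hence $u$, $u'$ and $(y,y')$ are mutually independent, and it suffices to compute the density ratio of $(y,y')$.

For $V\succeq0$ and $p\ge0$, the substitution $G\mapsto G(I+V)^{-1/2}$ gives
$$\mathbb E\big[(\det\Gamma)^pe^{-\operatorname{tr}(\Gamma V)/2}\big]=\mathbb E[(\det\Gamma)^p]\,\det(I+V)^{-(s-1)/2-p}.$$
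The marginal and joint densities are therefore
$$(2\pi)^{-j/2}\,\mathbb E\sqrt{\det\Gamma}\ (1+\|y\|_2^2)^{-s/2}\qquad\text{and}\qquad(2\pi)^{-j}\,\mathbb E[\det\Gamma]\,\det(I+yy^\top+y'y'^\top)^{-(s+1)/2}.$$
The last determinant equals $(1+\|y\|_2^2)(1+\|y'\|_2^2)(1-\rho^2)$. The density ratio is thus at most
$$\frac{\mathbb E\det\Gamma}{(\mathbb E\sqrt{\det\Gamma})^2}\,(1-\rho^2)^{-(s+1)/2}.$$

By Gram–Schmidt, $\det\Gamma$ is a product of independent $\chi_i^2$ variables, $s-j\le i\le s-1$. Cauchy–Schwarz and $\mathbb E\chi_i^3=(i+1)\mathbb E\chi_i$ give $i^2\le(i+1)(\mathbb E\chi_i)^2$. The prefactor is at most $\prod_{i=s-j}^{s-1}(i+1)/i=s/(s-j)$. ∎

### B.3 A second moment argument

**Lemma B.2.** *There are absolute constants $C_1,C_2\ge1$ and $c>0$ with the following property. Let $D\ge\Delta$ and $N=\lceil C_2D^2e^J\rceil$. Let $h_1,\dots,h_{d-1}\in\mathbb R^{sN}$ be independent standard Gaussian vectors, let $\zeta\in\{\pm1\}^{sN}$ be independent and uniform, and fix $\gamma\in[1,2]^{sN}$. With probability at least $c/D$, some unit vector $v$ with $\|v\|_0\le s$ satisfies*

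$$\sum_{i=1}^{d-1}a_i\langle h_i,v\rangle^2\le m+C_1s,\qquad \sum_l\gamma_l\zeta_lv_l\ge\sqrt s\,\Big(1-\frac{27}D\Big).$$

*Proof.* **Step 1: A weight for the remaining rows.** Let $q(y)=\sum a_iy_i^2$ on $\mathbb R^{d-s}$. The function $M^se^{-q(y)/2}$ is a probability density with respect to standard Gaussian measure. Under it, $q$ has the law of $\sum b_i\xi_i^2$, with mean $m$ and variance $\sigma^2=2\sum b_i^2\le2sD$.

Let $\omega$ be the probability that $|q-m|\le C_1s$ under this law. If $C_1s\ge2\sigma$, Chebyshev's inequality gives $\omega\ge3/4$. Otherwise we use the Berry–Esseen theorem, whose error here is at most $C\sum b_i^3/\sigma^3\le C/\sigma$. It gives $\omega\ge(cC_1s-C)/\sigma\ge s/\sigma$ for a large absolute $C_1$. In both cases,

$$\omega^2\ge\tfrac12\min(1,s/D). \tag{B.1}$$

Define
$$\psi(y)=\omega^{-1}M^se^{-q(y)/2}\,\mathbf 1\{|q(y)-m|\le C_1s\},$$
which has Gaussian mean $1$. Let $R(\rho)=\mathbb E\psi(y)\psi(y')$ for jointly Gaussian standard vectors with cross-covariance $\rho I$. Dropping the indicators gives, for $|\rho|<1$,

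$$R(\rho)\le\omega^{-2}\prod(1-\rho^2b_i^2)^{-1/2}\le\omega^{-2}(1-\rho^2)^{-m/2}. \tag{B.2}$$

For a second bound, valid for $|\rho|\le1$, put $\eta=1/(1+|\rho|)$ and $x=2(1-\eta)=2|\rho|/(1+|\rho|)$. We have
$$\psi(y)\le\omega^{-1}M^se^{-(1-\eta)(m-C_1s)/2}e^{-\eta q(y)/2}.$$
Diagonalizing each correlated pair of coordinates gives
$$\mathbb Ee^{-\eta(q(y)+q(y'))/2}=\prod(1+a_i)^{-1/2}\big(1+(1-x)a_i\big)^{-1/2}=M^{-2s}\prod(1-xb_i)^{-1/2}.$$
Consequently,

$$R(\rho)\le\omega^{-2}\exp\Big(\tfrac12\sum\phi(xb_i)+\tfrac12C_1sx\Big). \tag{B.3}$$

**Step 2: Flat coefficients.** Put $\theta=1+1/D\le2$. Call a unit vector in $\mathbb R^s$ *flat* if $\max_lv_l^2\le\theta\min_lv_l^2$. A uniform unit vector is flat with probability
$$p_0\ge\mathbb P(1\le\xi^2\le\theta)^s\ge(c/D)^s.$$
A flat vector has $v_l^2\le2/s$ and $\|v\|_1\ge\sqrt{s/\theta}\ge\sqrt s(1-1/D)$. Any $j=\alpha s$ of its coordinates have squared norm at most
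$$\frac{\theta\alpha}{\theta\alpha+1-\alpha}\le\min\Big(\theta\alpha,\frac{2\alpha}{1+\alpha}\Big)\le\min(\theta\alpha,\sqrt\alpha).$$

Two flat vectors whose supports share $j$ indices therefore have $|\rho|\le\min(\theta\alpha,\sqrt\alpha)$. Since $x^2\le|\rho|$, we get $x^3\le x^2\le\theta\alpha$ and $x^l\le\alpha$ for $l\ge4$. The series for $\phi$ then gives $\phi(xb)\le\alpha\phi(b)+\alpha b/D$. Also $x\le4\alpha$ and $m\le sD$. For such a pair, (B.3) becomes

$$R(\rho)\le\omega^{-2}e^{(J+C)j}. \tag{B.4}$$

**Step 3: Pairs of supports.** Split the $sN$ indices into $s$ blocks of size $N$. Consider only supports $S$ with one index in each block, and put
$$X_S=p_0^{-1}\,\mathbf 1\{v_S\text{ is flat}\}\ \psi\big((\langle h_i,v_S\rangle)_{i\ge s}\big).$$
The rows $h_i$ with $i\ge s$ are independent of the kernel vectors, so $\mathbb EX_S=1$. If $X_S>0$, then $v_S$ satisfies the first inequality of the lemma. For $|S\cap S'|=j$, write
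$$R_j=\mathbb EX_SX_{S'}=p_0^{-2}\,\mathbb E\big[\mathbf 1\{v_S,v_{S'}\text{ are flat}\}R(\rho)\big].$$
When $j\le s/2$, flatness gives $\rho^2\le1/2$, and hence $(1-\rho^2)^{-1}\le e^{2\rho^2}$.

*Case (I): $j\le s/(32D)$.* Lemma B.1 and (B.2) give $R_j\le2\omega^{-2}\mathbb Ee^{2sD\rho^2}$, where the two vectors are now independent and uniform among flat vectors. Given their coordinate magnitudes, $\rho$ is a Rademacher sum of variance $\nu\le4j/s^2$. For $0\le2u\nu<1$, such a sum satisfies
$$\mathbb Ee^{u\rho^2}=\mathbb Ee^{\sqrt{2u}\,\xi\rho}\le\mathbb Ee^{u\nu\xi^2}=(1-2u\nu)^{-1/2}.$$
With $u=2sD$ we have $2u\nu\le1/2$. Thus $R_j\le3\omega^{-2}$.

*Case (II): $s/(32D)<j\le s/2$.* On flat pairs, the density in Lemma B.1 is at most $2e^{(s+1)j/s}\le2e^{2j}$. By (B.4), $R_j\le\omega^{-2}(Ce^J)^j$. Also $\binom sj\le(32eD)^j$.

*Case (III): $j>s/2$.* Both vectors are flat with probability at most $p_0$. By (B.4), $R_j\le p_0^{-1}\omega^{-2}e^{(J+C)j}\le\omega^{-2}(CD^2e^J)^j$. Also $\binom sj\le4^j$.

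For a large absolute $C_2$, Cases (II) and (III) both give $\binom sjN^{-j}R_j\le4^{-j}\omega^{-2}$. Define
$$Z=N^{-s}\sum_SX_S,\qquad Y=N^{-2s}\sum_{S,S'}2^{|S\cap S'|}X_SX_{S'} .$$
The overlap of two independent uniform supports is binomial with parameters $(s,1/N)$. Summing the three cases yields

$$\mathbb EZ=1,\qquad\mathbb EZ^2\le4\omega^{-2},\qquad\mathbb EY\le\omega^{-2}\big(3(1+1/N)^s+1\big)\le4\omega^{-2}e^{s/D^2}. \tag{B.5}$$

**Step 4: Matching the signs.** Let
$$Z'=(2/N)^s\sum_SX_S\,\mathbf 1\{\operatorname{sign}(v_S)=\zeta\text{ on }S\}.$$
Averaging over $\zeta$ alone gives $\mathbb E_\zeta Z'=Z$ and $\mathbb E_\zeta Z'^2\le Y$. On the event $Z>0$, define
$$F(\zeta)=\max_{S:\,X_S>0}\ \sum_l\gamma_l\zeta_l(v_S)_l .$$
If $Z'>0$, flatness gives $F\ge f:=\sqrt s(1-1/D)$.

If $s\le D^2$, then Cauchy–Schwarz, (B.1) and (B.5) give $\mathbb P(Z'>0)\ge1/\mathbb EY\ge1/(8eD)$. This proves the lemma in that case.

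If $s>D^2$, we supplement the second moment with concentration, following an idea of Frieze [16]. Now $\omega^2\ge1/2$. The Paley–Zygmund inequality gives $\mathbb P(Z\ge1/2)\ge1/32$, and Markov's inequality gives $\mathbb P(Y>512e^{s/D^2})\le1/64$. With probability at least $1/64$ over the rows and coins, therefore,
$$\mathbb P_\zeta(F\ge f)\ge Z^2/Y\ge2^{-11}e^{-s/D^2}\ge e^{-9s/D^2}.$$

The function $F$ is convex and $2$-Lipschitz. For any such function of independent signs, Talagrand's convex distance inequality [15] gives
$$\mathbb P_\zeta(F\le f-u)\,\mathbb P_\zeta(F\ge f)\le e^{-u^2/64}\qquad(u>0).$$
Taking $u=26\sqrt s/D$ yields $\mathbb P_\zeta(F\le f-u)\le1/2$. The conclusion thus holds with probability at least $1/128$. ∎

### B.4 Part (b)

Take $D=\max(\Delta,54)$, and define $\beta>0$ by $\beta^2=(m/s+C_1)(1-27/D)^{-2}$. Since $m/s\le D$, we have $1\le\beta^2\le m/s+C$.

Retain the indices $l$ with $\beta\le|g_l|\le2\beta$. Integrating the Gaussian density over $[\beta,\beta+1/\beta]$ shows that each index is retained with probability
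$$p_1\ge c\beta^{-1}e^{-\beta^2/2}\ge cD^{-1/2}e^{-m/(2s)}.$$
By Chebyshev's inequality, a group of
$$k_0=\lceil8sN/p_1\rceil\le CsD^{5/2}e^{J+m/(2s)}=CD^{5/2}K$$
concepts contains at least $sN$ retained indices with probability at least $1/2$.

Condition on all the magnitudes $|g_l|$. Apply Lemma B.2 to the first $sN$ retained indices, with $\gamma_l=|g_l|/\beta$ and $\zeta_l=\operatorname{sign}g_l$. With probability at least $c/D$, it produces a vector $v$ with
$$\langle g,v\rangle^2\ge\beta^2s(1-27/D)^2=m+C_1s\ge\sum_{i=1}^{d-1}a_i\langle h_i,v\rangle^2 .$$
This is (A.1). The pool contains $\lfloor k/k_0\rfloor$ independent groups, so
$$\mathbb P\big(L(k,s)>B(t)\big)\le\exp\Big(-\frac cD\Big\lfloor\frac k{k_0}\Big\rfloor\Big)\le\exp\Big(1-\frac k{C\Delta^{7/2}K}\Big).\qquad∎$$

**Corollary B.3.** *If $\Sigma=I$, $0<\delta\le s/d\le1-\delta$ and $k\ge s$, then $E(k,s)\asymp_\delta(s/k)^{2s/(d-s)}\|w\|_2^2$.*

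*Proof.* Here $B(t)=\|w\|_2^2/(1+t)$, $K=s(1+t)^{(d-s)/(2s)}$ and $\Delta\le1/\delta$. For the lower bound, choose $t$ with $K=10k/\sqrt\delta$. Part (a) then gives $E(k,s)\ge B(t)/2$. For the upper bound, part (b) gives
$$\mathbb P\big(L(k,s)>y\|w\|_2^2\big)\le\exp\big(1-c\,\delta^{7/2}(k/s)\,y^{(d-s)/(2s)}\big).$$
Integrate over $y\in(0,1)$. ∎

## C Proof of Theorem 3

Write $\Lambda_s=\sum_{i>s}\log(1+t\lambda_i)$. We have $s_*\le d$: otherwise $k\ge s_*>d$, and $s=d$ would satisfy (3).

**Part (a).** Put $s_0=s_*-1$, $x=k/s_0$ and $r=s_0/s\ge1+\epsilon$. Interlacing and the minimality of $s_*$ give
$$2s\log(K/s)\ge\Lambda_s\ge\Lambda_{s_0}>2s_0\log x,$$
so $K/s\ge x^r$. The function $\sqrt{1+2\log M}/M$ decreases for $M\ge1$. By (2),
$$\sqrt\Delta\,k/K\le r\,x^{1-r}\sqrt{1+2r\log x}.$$
The right side tends to $0$ as $x\to\infty$, uniformly in $r\ge1+\epsilon$. Theorem 2(a) gives the probability bound, and the expectation bound follows.

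**Part (b).** Put $x=k/s_*$, $p=\lceil\epsilon s_*/3\rceil$ and $r=s_*+p\le2s_*$. Then $r+p+1\le s$. If $r\ge d$, the error is zero almost surely, so assume $r<d$.

Apply Theorem 2(b) with sparsity $r$ to the first $\lfloor k/2\rfloor$ concepts. Since $\mu_i\le\lambda_i$ and $r>s_*$, we have $2r\log(K/r)\le\Lambda_{s_*}\le2s_*\log x$. Hence $K\le2s_*x^{1-\epsilon/4}$ and $\Delta\le1+2\log x$. For $x\ge C_\epsilon$, these concepts fail to reach error $B(t)$ with probability at most $\exp(-x^{\epsilon/5})$. This proves the probability bound.

To control the error on the failure event, take $r+p+1$ unused concepts. Work in an eigenbasis of $\Sigma$, and let $G$ be the $r\times(r+p+1)$ matrix of their first $r$ coordinates. Put
$$\tau=\max\Big(\lambda_{r+1},\ \frac1p\sum_{i>r}\lambda_i\Big),\qquad u_i=w_i\mathbf 1\{\lambda_i>\tau\}\quad(i\le r).$$
Use the coefficients $v=G^+u$, so that $Gv=u$. The inverse Wishart mean $\mathbb E(GG^\top)^{-1}=I/p$ gives $\mathbb E\|v\|_2^2=\|u\|_2^2/p$. The remaining coordinates of these concepts are independent of $v$. The expected error is therefore
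$$\sum_{\lambda_i\le\tau}\lambda_iw_i^2+\frac{\|u\|_2^2}p\sum_{i>r}\lambda_i\ \le\ \sum_{i=1}^d\min(\lambda_i,\tau)\,w_i^2\ \le\ (1+t\tau)B(t).$$

It remains to bound $t\tau$. We have $p\log(1+t\lambda_{r+1})\le\Lambda_{s_*}\le(6p/\epsilon)\log x$, so $1+t\lambda_{r+1}\le x^{6/\epsilon}$. Applying $a\le(1+a)\log(1+a)$ to $a=t\lambda_i$ for $i>r$ gives $t\tau\le(6/\epsilon)x^{6/\epsilon}\log x$. The two sets of concepts are independent, so
$$E(k,s)\le B(t)\Big[1+e^{-x^{\epsilon/5}}\Big(1+\frac6\epsilon\,x^{6/\epsilon}\log x\Big)\Big]\le(1+\epsilon)B(t)$$
once $C_\epsilon$ is large enough. ∎
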